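# Can Approximate MaxEnt Inverse Optimal Control Overfit Its Own Rollouts?

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate maximum entropy inverse optimal control (MaxEnt IOC) returns a reward parameter at which a Monte Carlo estimate of the gradient vanishes. This parameter is selected by the same random numbers that produce the estimate. We ask whether the dimension-free accuracy of Monte Carlo survives the selection. With $N$ rollouts driven by frozen random numbers and ridge coefficient $\lambda$, we prove that the Monte Carlo error is $\tilde O(1/\sqrt{\lambda N})$ simultaneously at all zeros of the simulated gradient, in any dimension. Uniform convergence provably cannot give this rate. If transitions are deterministic and actions are drawn by the Gumbel-max rule, simulation adds only $\tilde O(1/(\lambda N))$ to the loss of every zero, which is optimal. Neither condition can be dropped. One random transition, or inverse-CDF sampling among three actions, can force the excess loss of every zero to be $\Omega(1/(\lambda^3N^2))$. This may diverge while $1/(\lambda N)$ tends to zero.

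## 1 Introduction

MaxEnt IOC fits a reward function by matching the expected features of a Boltzmann policy to those of a demonstrator [2]. To handle large state spaces, Huang, Farahmand, Kitani and Bagnell [1] compute the policy by regression (the backward pass) and its expected features from $N$ rollouts (the forward pass). Their estimator $\tilde\theta$ is a zero of the resulting "distorted" gradient. In their guarantee, the forward pass contributes $O(1/(\lambda N))$ to the excess loss, whatever the number of features.

That contribution comes from a concentration inequality for a fixed parameter, applied at $\tilde\theta$. However, $\tilde\theta$ depends on the rollouts. To speak of a zero at all, the simulated gradient must be a function of the parameter, and the standard way to arrange this is to freeze the random numbers [3, 4, 5]. The learner can then adapt to them. Does it overfit?

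The usual tools do not answer this question. The simulated feature count is piecewise constant in the parameter. It need not be monotone or the gradient of any function, and there may be many zeros, so stability arguments for convex losses do not apply. Uniform convergence is too slow: the largest error over the relevant ball can be of order $(\lambda^2N)^{-1/3}$.

The first contribution of this paper is a dimension-free guarantee for all zeros. We prove it by counting the arrays of actions that nearly reproduce themselves. The count shows that selecting a zero costs only $\tilde O(1/\lambda)$ in the exponent of a Chernoff bound.

The second contribution is to show that the effect on the loss depends on details that are invisible at a fixed parameter. With deterministic transitions, as in the human interaction model of [1], Gumbel-max sampling retains the rate $1/(\lambda N)$. Inverse-CDF sampling has the same distribution at every fixed parameter, yet it loses this rate. With stochastic transitions, both samplers lose it.

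## 2 IOC with Frozen Random Numbers

Consider an MDP with a standard Borel state space $\mathcal X$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, horizon $T$, initial law $\nu$, kernel $\mathcal P$, and features $g:\mathcal X\times\mathcal A\to\mathbb R^d$. Norms are Euclidean. For a trajectory $z$, let $f(z)=\sum_t g(x_t,a_t)$, so that $\|f\|\le B\triangleq T\sup\|g\|$. Starting from $V_{T+1,\theta}=0$, define

$$Q_{t,\theta}=\langle\theta,g\rangle+\mathcal PV_{t+1,\theta},\qquad V_{t,\theta}(x)=\ln\sum_a e^{Q_{t,\theta}(x,a)} .$$

Let $b$ be the demonstrated feature average, and let $0<\lambda\le B^2$. The loss is

$$L(\theta)=\int V_{1,\theta}\,d\nu-\langle\theta,b\rangle+\frac\lambda2\|\theta\|^2 .$$

It is $\lambda$-strongly convex, with gradient $m(\theta)-b+\lambda\theta$. Here $m(\theta)$ is the mean of $f$ under the policy $e^{Q_{t,\theta}-V_{t,\theta}}$. We denote the minimizer by $\hat\theta$ and the excess loss by $\mathcal E(\theta)=L(\theta)-L(\hat\theta)$.

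The backward pass supplies approximations $\hat Q_{t,\theta}$, continuous in $\theta$. Their soft maxima, Boltzmann policies and expected features are denoted by $\hat V_{t,\theta}$, $\hat\pi_{t,\theta}$ and $\hat m(\theta)$. We condition on the demonstrations and the regression data throughout.

We consider two ways to draw an action from a score vector $Q\in\mathbb R^{\mathcal A}$.

- **Gumbel-max.** The seed is a vector $G$ of independent standard Gumbel variables. The sampler may return any maximizer of $Q_a+G_a$.
- **Inverse-CDF.** The seed is a uniform $U\in[0,1]$. The unit interval is divided, in a fixed order, into closed intervals of lengths proportional to $e^{Q_a}$. The sampler may return any action whose interval contains $U$.

> **Algorithm 1 – Forward pass with frozen seeds**
>
> Once, for each $i\le N$, independently draw $X^i_1\sim\nu$, and an action seed and a transition seed $W_t^i$ for each $t$.
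>
> Given $\theta$, for each $i$ and $t=1,\dots,T$:
> 1. Choose $A^i_t$ from the scores $\hat Q_{t,\theta}(X^i_t,\cdot)$ using the stored action seed.
> 2. Set $X^i_{t+1}=\Phi(X^i_t,A^i_t,W^i_t)$, where $\Phi(x,a,W)\sim\mathcal P(\cdot|x,a)$.
>
> Return the average $\bar f_N(\theta)$ of $f$ over the $N$ trajectories.

The estimator of [1] solves $\bar f_N(\theta)-b+\lambda\theta=0$. The following identity explains why solutions should be accurate. It also shows that exact solutions often do not exist.

**Proposition 1.** *Suppose that the initial state and transitions are deterministic and the backward pass is exact. Fix a tie-breaking rule for either sampler. Then*

$$\mathbb E\sum_{\theta:\ \bar f_N(\theta)=b-\lambda\theta}\exp\Big(N\mathcal E(\theta)+\frac{N\lambda}2\|\theta-\hat\theta\|^2\Big)=1 .$$

*As $N\to\infty$, the expected number of exact solutions tends to $1/\det(I+\Sigma/\lambda)$, where $\Sigma$ is the covariance of $f$ at $\hat\theta$.*

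Since the simulated gradient can jump over zero, we must allow ties to be split. For $a\in\mathcal A^T$, let $z^i(a)$ be the trajectory obtained by playing $a$ with the initial state and transition seeds of rollout $i$. Call $a$ *admissible* for rollout $i$ at $\theta$ if the sampler may return $a_t$ at every step of $z^i(a)$.

**Definition 1 (Zero).** *A parameter $\theta$ is a zero if there are distributions $q_i$ on the sequences admissible for rollout $i$ at $\theta$ such that*

$$\frac1N\sum_{i=1}^N\sum_a q_i(a)f(z^i(a))=b-\lambda\theta. \tag{1}$$

Admissibility is a closed condition, so a zero always exists, by Kakutani's theorem on the ball of radius $B/\lambda$ around $b/\lambda$. Exact solutions are zeros. So is the limit of any convergent gradient iteration with positive, nonsummable step sizes, since otherwise a separating hyperplane would make the iterates drift.

The backward pass must also depend on $\theta$ in a controlled way. A random vector $e$ is *$s$-subgaussian* if $\mathbb E\exp\langle w,e\rangle\le \exp(s^2\|w\|^2/2)$ for all $w$.

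**Definition 2 (Regularity).** *A function $h:\mathbb R^d\to\mathbb R$ is $K$-regular if it is $K$-Lipschitz and, for every $\theta$, every $\alpha\in\mathbb R$ and every $s$-subgaussian $e$,*

$$\ln\mathbb E\exp\big(\alpha[h(\theta+e)-h(\theta)]\big)\le\max\{\alpha^2,|\alpha|\}\,K^2s^2/2 .$$

We assume that each map $\theta\mapsto\hat Q_{t,\theta}(x,a)$ is $K$-regular, with $K\ge B$. Lemma 6 gives $K=B$ for exact dynamic programming and for local averagers. It also gives a constant independent of $d$ and $N$ for the kernel ridge regression used in [1].

Fix $\delta\in(0,1)$. Let $\kappa=2$ for Gumbel-max and $\kappa=|\mathcal A|$ for inverse-CDF sampling, and set

$$\ell=\ln\frac{2NT|\mathcal A|}{\delta},\qquad \rho=\frac{\kappa\,TKB\,\ell}{\lambda N}.$$

The letter $C$ denotes universal constants. By (1), the simulated feature average at a zero is $b-\lambda\theta$.

**Theorem 2.** *For arbitrary transitions and either sampler, with probability at least $1-\delta$, every zero $\theta$ satisfies*

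$$\|(b-\lambda\theta)-\hat m(\theta)\|\le CB\sqrt\rho,\qquad \mathcal E(\theta)\le\frac{CB^2\rho+\|\hat m(\theta)-m(\theta)\|^2}{\lambda}.$$

The term $\|\hat m-m\|$ is the regression bias studied in [1]. The simulation term is $\tilde O(1/(\lambda^2N))$, which exceeds the fixed-parameter rate by a factor $1/\lambda$. Our main result removes this factor. With $\hat V_{T+1,\theta}=0$, define the accumulated regression error

$$\varepsilon_\infty(\theta)=\sum_{t=1}^T\sup_{x,a}\big|\hat Q_{t,\theta}-\langle\theta,g\rangle-\mathcal P\hat V_{t+1,\theta}\big|(x,a).$$

**Theorem 3.** *Suppose that transitions are deterministic, the sampler is Gumbel-max, and $\rho\le1$. For any initial law, with probability at least $1-3\delta$, every zero $\theta$ satisfies*

$$\mathcal E(\theta)\le C\big(\rho+\varepsilon_\infty(\theta)^2\big).$$

This covers the interaction model of [1], with time and the initiator's observed poses included in the state. The regression error is measured in the supremum norm, which is stronger than the norm used there, but it is not divided by $\lambda$.

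Demonstration error can be added in the usual way. By strong convexity, if $b$ is replaced in the loss by its population value $\bar b$, the excess loss of $\theta$ is at most $2\mathcal E(\theta)+2\|b-\bar b\|^2/\lambda$.

## 3 Overfitting the Simulator

We test these results on four small-horizon MDPs. In each, the backward pass is exact, $b=0$, and the initial state $j$ is uniform on $\{1,\dots,S\}$ with $S=50N^2$. The feature space has orthonormal basis $e_0,\dots,e_S$.

- **Example A.** $T=1$, $\mathcal A=\{\pm1\}$, and $g(j,a)=ae_j$.
- **Example B.** $T=2$, and the first step is as in Example A. Action $-1$ leads to $(j,0)$. Action $+1$ leads to $(j,w)$, where $w$ is a fair sign. At state $(j,y)$, both actions have feature $y(2e_j+e_0)$.
- **Example C.** $T=1$, the actions are $-1,0,1$ in this order, and $g(j,a)=ae_j+\mathbf 1\{a=0\}e_0$.
- **Example D.** As Example A, with $g(j,a)=a(e_j+e_0)$.

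Example C uses inverse-CDF sampling. The others may use either sampler, since the two are equivalent for two actions.

**Theorem 4.** *There is a universal $c_0>0$ such that, for $\lambda\le c_0$ and $N\ge1/\lambda$, each of the following holds with probability at least $0.9$.*

*(a) In Example A, every zero has $\mathcal E\ge1/(10\lambda N)$.*

*(b) In Example B, if $N\le c_0/\lambda^2$, the zero is unique. Its Monte Carlo error is at least $1/(10\lambda N)$, and $\mathcal E\ge1/(200\lambda^3N^2)$.*

*(c) In Example C, if $N\le c_0/(\lambda^2\ln(e/\lambda))$, every zero has $\mathcal E\ge1/(100\lambda^3N^2)$.*

*(d) In Example D, $\sup_{\|\theta\|\le1/\lambda}\|\bar f_N(\theta)-m(\theta)\|\ge\frac15\min\{1,(\lambda^2N)^{-1/3}\}$.*

Part (a) shows that Theorem 3 has the optimal dependence on $\lambda$ and $N$, up to the logarithm. Taking $N=\lceil1/\lambda\rceil$ in (b) or (c) shows that a general bound of the form $\mathcal E\le\tilde O(\lambda^{-p}/N)$ requires $p\ge2$. Theorem 2 attains $p=2$.

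The contrast is clear at $N\asymp\lambda^{-4/3}$. In Example C, the excess loss is $\tilde O(\lambda^{1/3})$ with Gumbel-max and $\Omega(\lambda^{-1/3})$ with inverse-CDF sampling. In Example D, the Monte Carlo error vanishes at all zeros while its supremum over the ball stays bounded away from zero.

Both failures arise because each rollout moves its own scores by about $1/(\lambda N)$. In Example B, this lets a coin flip influence the action that precedes it. In Example C, it holds rollouts on the middle action, however improbable that action becomes.

## 4 Discussion

Solving moment equations with frozen draws is the method of simulated moments of McFadden [3] and Pakes and Pollard [4], whose theory is asymptotic in fixed dimension. Later work smooths the discontinuities [6] or lets the dimension grow [7]. In reinforcement learning, PEGASUS [5] controls frozen rollouts by uniform convergence, with bounds that depend on the dimension of the policy class. Recent fast rates for inverse reinforcement learning [8] concern demonstration error, which is separate from the error studied here.

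When $T=1$, the backward pass is exact and the sampler is Gumbel-max, a zero minimizes a strongly convex empirical risk. The rate $1/(\lambda N)$ then follows from stability [9]. For nonconvex problems, stationary points are usually controlled through uniform convergence of gradients [10, 11]. Foster, Sekhari and Sridharan [11] give dimension-free bounds for smooth models and show that nonsmooth models need extra assumptions, such as a margin condition. Theorem 4(d) shows that a uniform bound over the ball cannot match Theorem 2. We know of no earlier dimension-free $N^{-1/2}$ bound for all zeros of a discontinuous, nonmonotone simulated moment equation.

The proofs use several earlier ideas. Counting solutions in expectation underlies Skovgaard's formula [12] and Kac–Rice analyses of empirical risks [13, 14], and Proposition 1 is a discrete analogue. Lemma 7 bounds a variant of Shtarkov's sum [15] by Gaussian mixtures, as in Kakade and Ng [16] and in PAC-Bayesian analysis [17]. Lemma 9 combines Banaszczyk's vector balancing [18, 19] with the classical halving argument [20]. The effect in Example B resembles the own-observation bias of moment estimators [21].

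Some questions remain open. For stochastic transitions and $N\gg1/\lambda$, our upper bound $\tilde O(1/(\lambda^2N))$ does not match the lower bounds of Theorem 4. We have not optimized the dependence on $T$, and our bound on $K$ for kernel ridge regression can be exponential in $T$. Finally, the results describe every zero but do not bound the time needed to find one.

## A Proofs

We first collect properties of regular functions (Section A.1) and apply them to the backward pass (Section A.2). Section A.3 proves a Chernoff bound that holds at all zeros. Section A.4 deduces the upper bounds, and Section A.5 treats the examples.

Throughout, $\gamma$ is a standard Gaussian vector. We repeatedly use the inequality

$$\ln\mathbb E\,e^{h(\theta_0+\sigma\gamma)}\ \ge\ \mathbb E\,h(\theta+\sigma\gamma)-\frac{\|\theta-\theta_0\|^2}{2\sigma^2}, \tag{2}$$

which follows from a change of measure and Jensen's inequality. Since $\lambda\le B^2\le KB$, we also have

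$$\ell>1,\qquad \frac{\ell}{N}\le\frac{B^2\ell}{\lambda N}\le\rho. \tag{3}$$

### A.1 Regular Functions

**Lemma 5.** *The following hold whenever the integrals are finite.*

1. *An affine function whose slope has norm at most $K$ is $K$-regular.*
2. *If $h_1$ is $K_1$-regular and $h_2$ is $K_2$-regular, then $h_1\pm h_2$ is $(K_1+K_2)$-regular.*
3. *If every $h_y$ is $K$-regular and $w$ is a signed measure of total variation at most $\omega$, where $\omega\ge1$, then $\int h_y\,dw$ is $\omega K$-regular.*
4. *If every $h_y$ is $K$-regular and $\mu$ is a positive measure, then $\ln\int e^{h_y}d\mu$ is $K$-regular.*
5. *If $h$ is $K$-regular and $e$ is $s$-subgaussian, then $|\mathbb Eh(\theta+e)-h(\theta)|\le K^2s^2/2$. Moreover, for $u\ge Ks$,*
$$\mathbb P\{|h(\theta+e)-h(\theta)|>Ksu\}\le2\exp(-u^2/2).$$

*Proof.* The Lipschitz claims and item 1 are immediate. For item 2, put $K=K_1+K_2$ and apply Hölder's inequality with exponents $K/K_j$. The logarithmic moment is at most

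$$\frac{s^2}2\sum_j\max\{KK_j\alpha^2,K_j^2|\alpha|\}\le\frac{s^2}2K^2\max\{\alpha^2,|\alpha|\}.$$

For item 3, write $w$ as a probability measure times a function bounded by $\omega$, and apply Jensen's inequality.

For item 4, let $\Delta h$ and $\Delta h_y$ be the increments from $\theta$ to $\theta+e$. Then $\exp(\Delta h)$ is an average of $\exp(\Delta h_y)$ under a probability measure that does not depend on $e$. For $\alpha\ge1$ or $\alpha\le0$, use convexity of $x^\alpha$. For $0<\alpha<1$, use $\mathbb E\exp(\alpha\Delta h)\le(\mathbb E\exp\Delta h)^\alpha\le\exp(\alpha K^2s^2/2)$.

Item 5 follows from Jensen's inequality with $\alpha=\pm1$ and Markov's inequality with $\alpha=\pm u/(Ks)$. ∎

### A.2 Analysis of the Backward Pass

**Lemma 6.** *Suppose that*

$$\hat Q_{t,\theta}(x,a)=\sum_j w_{t,j}(x,a)\big[\langle\theta,g(X_j,A_j)\rangle+\hat V_{t+1,\theta}(X_j')\big],$$

*where the data and weights do not depend on $\theta$, and $\sum_j|w_{t,j}(x,a)|\le\omega$ with $\omega\ge1$. Then one may take $K=\omega^TB$. For exact dynamic programming, one may take $K=B$.*

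*Proof.* By Lemma 5, the regularity constants of $\hat Q_t$ and $\hat V_t$ satisfy $K_t\le\omega(B/T+K_{t+1})$, with $K_{T+1}=0$. Exact dynamic programming obeys the same recursion with $\omega=1$. ∎

Local averagers have $\omega=1$. For kernel ridge regression with $n$ points, a kernel bounded by one and coefficient $\lambda_Q$, the weight vector has norm at most $\sup_{x\geq 0} x/(x^2+n\lambda_Q)=1/(2\sqrt{n\lambda_Q})$. Hence one may take $\omega=\max\{1,1/(2\sqrt{\lambda_Q})\}$.

### A.3 Analysis of the Forward Pass

For trajectories $\mathbf z=(z_1,\dots,z_N)$, define

$$\theta(\mathbf z)=\frac1\lambda\Big(b-\frac1N\sum_if(z_i)\Big).$$

This is the only parameter at which $\mathbf z$ can solve the moment equation. The next lemma bounds the total likelihood that arrays receive from their own parameters.

**Lemma 7.** *For each $i\le N$ and $\theta$, let $p_{i,\theta}$ be a positive probability density with respect to a finite measure $\mu_i$. Suppose that $\theta\mapsto\ln p_{i,\theta}(z)$ is $K'$-regular for all $i$ and $z$. Then*

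$$\int\prod_ip_{i,\theta(\mathbf z)}(z_i)\,d\mu_1\cdots d\mu_N\le\exp\Big(\frac{K'B}\lambda\big(1+\lceil\log_2N\rceil\big)\Big).$$

*Proof.* Fix an ordering of the indices. Let $I_0$ consist of the first index, and set $n_0=1$ and $\theta_0=b/\lambda$. For $1\le j\le\lceil\log_2N\rceil$, set $n_j=2^{j-1}$, and let $I_j$ contain the indices in positions $n_j+1,\dots,\min\{2n_j,N\}$. Define $\theta_j$ as $\theta(\mathbf z)$, but averaging $f$ only over the first $n_j$ positions. With $\sigma_j^2=B/(\lambda K'n_j)$, put

$$R(\mathbf z)=\prod_j\mathbb E_\gamma\prod_{i\in I_j}p_{i,\theta_j+\sigma_j\gamma}(z_i).$$

Each $\theta_j$ depends only on earlier blocks, so $R$ is a probability density. By (2), Lemma 5(5) and $|I_j|\le n_j$,

$$\ln R(\mathbf z)\ge\sum_i\ln p_{i,\theta(\mathbf z)}(z_i)-\sum_j\Big[\frac{n_jK'^2\sigma_j^2}2+\frac{\|\theta(\mathbf z)-\theta_j\|^2}{2\sigma_j^2}\Big].$$

Now choose the ordering uniformly at random, with $\mathbf z$ fixed. The variance bound for sampling without replacement gives $\mathbb E\|\theta(\mathbf z)-\theta_j\|^2\le B^2/(\lambda^2n_j)$ for $j\ge1$. The same bound is immediate for $j=0$. Each bracket therefore has mean at most $K'B/\lambda$.

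Let $\bar R$ be the average of $R$ over orderings. By Jensen's inequality, the integrand in the statement is at most $\bar R(\mathbf z)$ times the claimed bound. Since $\bar R$ integrates to one, the result follows. ∎

A zero is a mixture of arrays, whereas Lemma 7 counts single arrays. We pass from one to the other with the following result.

**Lemma 8** (Theorem 1.3 of [19]). *For vectors $v_1,\dots,v_n\in\mathbb R^d$ of norm at most one, there are random signs $\chi_j\in\{\pm1\}$ such that $\sum_j\chi_jv_j$ is $\sqrt{40}$-subgaussian.*

For the rest of this section, assume $\rho\le1$ and set

$$s=\frac{8B}{\lambda N},\qquad u=16\sqrt\ell,\qquad \varepsilon=2Ksu .$$

Then $2TKs\le u$ and $\kappa T\varepsilon\le256\rho$.

An action array $\mathbf a=(a^1,\dots,a^N)$ determines trajectories $z^i(a^i)$, and hence a parameter $\theta(\mathbf a)$. Call $\mathbf a$ *self-consistent* if, at every step of each of these trajectories, the sampler may return the prescribed action from some score vector within $\varepsilon$ of $\hat Q_{t,\theta(\mathbf a)}(x^i_t,\cdot)$ in the supremum norm.

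**Lemma 9.** *Fix all seeds and a zero $\theta$. There is a random array $\mathbf a$ such that $\theta(\mathbf a)-\theta$ is $s$-subgaussian and $\mathbf a$ is self-consistent with probability at least $3/4$.*

*Proof.* Let $M$ be the power of two in $[N,2N)$. For each rollout $i$, draw $M$ independent candidates from $q_i$. We track the vector

$$Y=\sum_i\Big(\text{average of }f\text{ over the candidates of rollout }i\ -\ \mathbb E_{q_i}f\Big).$$

Initially $Y$ is $B$-subgaussian, by Hoeffding's lemma and $M\ge N$.

Suppose that each rollout has $2^j$ candidates, with $j\ge1$. Pair them within each rollout and keep one from each pair. This changes $Y$ by a signed sum of vectors $(f-f')/2^j$, each of norm at most $2B/2^j$. Choose all these signs jointly by Lemma 8. Conditionally on the past, the change is subgaussian with squared parameter $160B^2/4^j$.

Repeat until one candidate per rollout remains, and call the result $\mathbf a$. Since $1+160/3<64$, the final $Y$ is $8B$-subgaussian. By (1), $e\triangleq\theta(\mathbf a)-\theta=-Y/(\lambda N)$, which is $s$-subgaussian.

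Next, condition on the value of one initial candidate. The same argument shows that $e$ is then the sum of an $s$-subgaussian vector and a fixed vector of norm at most $2B/(\lambda NM)\le s$. Fix a step of this candidate's trajectory and an action. By the Lipschitz property and Lemma 5(5), the corresponding scores at $\theta+e$ and $\theta$ differ by at most $Ks+Ksu\le\varepsilon$, except with probability $2\exp(-u^2/2)$.

A union bound over all initial candidates, steps and actions has total failure probability at most $4N^2T|\mathcal A|\exp(-128\ell)<1/4$. Every candidate is admissible at $\theta$. Outside the failure event, the scores at $\theta$ therefore witness that $\mathbf a$ is self-consistent. ∎

We next bound the probability that a given action can be returned from scores within $\varepsilon$ of a fixed vector. Suppose that its Boltzmann probability is $p$.

For Gumbel-max, the most favorable perturbation raises its relative score by $2\varepsilon$, so the probability is at most $e^{2\varepsilon}p$. For inverse-CDF, the logit of each interior endpoint moves by at most $2\varepsilon$. Each endpoint thus moves by at most $\varepsilon/2$, and the probability is at most $p+\varepsilon$. In both cases it is at most $e^{\kappa\varepsilon}\pi^+$, where

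$$\pi^+_{t,\theta}=\hat\pi_{t,\theta}\ \ \text{(Gumbel-max)},\qquad \pi^+_{t,\theta}=\frac{\hat\pi_{t,\theta}+\varepsilon}{1+|\mathcal A|\varepsilon}\ \ \text{(inverse-CDF)}. \tag{4}$$

We allow the initial states to have different laws $\nu_1,\dots,\nu_N$, so that we can later condition on them. Let $\Lambda_i(\theta,v)=\ln\mathbb E\exp\langle v,f\rangle$, where the trajectory starts from $\nu_i$ and follows $\pi^+_\theta$. Define

$$F(\theta,v)=\langle v,b-\lambda\theta\rangle-\frac1N\sum_i\Lambda_i(\theta,v).$$

**Theorem 10.** *With probability at least $1-\delta$, every zero $\theta$ and every $v\in\mathbb R^d$ satisfy*

$$F(\theta,v)\le\frac\lambda2\|v\|^2+C\rho .$$

*Proof.* Let $\mu_i$ be the sum over $a\in\mathcal A^T$ of the laws of $z^i(a)$. The trajectory law under $\pi_\theta^+$ has density $\pi^+_\theta(z)=\prod_t\pi^+_{t,\theta}(a_t|x_t)$ with respect to $\mu_i$. By Lemma 5, both $\ln\pi_\theta^+(z)$ and $\Lambda_i(\theta,v)$ are $2TK$-regular in $\theta$. Also, $\Lambda_i$ is $B$-regular in $v$.

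*Step 1: a fixed $v$.* Define

$$H_v=\sum_{\mathbf a\ \text{self-consistent}}\exp\big(NF(\theta(\mathbf a),v)\big).$$

Given the initial states and transition seeds, each array has fixed trajectories and a fixed parameter. The $NT$ action seeds are independent of these and of each other. Since $b-\lambda\theta(\mathbf a)$ is the feature average of $\mathbf a$, the bound preceding (4) gives

$$\mathbb EH_v\le e^{\kappa NT\varepsilon}\int\prod_ip_{i,\theta(\mathbf z)}(z_i)\,d\mu_1\cdots d\mu_N,$$

where

$$p_{i,\theta}(z)=\pi^+_\theta(z)\exp\big(\langle v,f(z)\rangle-\Lambda_i(\theta,v)\big).$$

These are probability densities whose logarithms are $4TK$-regular, for every $v$. Lemma 7 yields $\mathbb EH_v\le e^{CN\rho}$.

*Step 2: all $v$.* Let $\tau^2=2/(\lambda N)$ and $H=\mathbb E_\gamma H_{\tau\gamma}$. By Markov's inequality and (3), $\ln H\le CN\rho$ with probability at least $1-\delta$. For any self-consistent $\mathbf a$ and any $v$, inequality (2) and Lemma 5(5) give

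$$\ln H\ge NF(\theta(\mathbf a),v)-\frac{NB^2\tau^2}2-\frac{\|v\|^2}{2\tau^2}.$$

On this event, therefore,

$$F(\theta(\mathbf a),v)\le\frac\lambda4\|v\|^2+C\rho. \tag{5}$$

*Step 3: all zeros.* Fix seeds in this event, a zero $\theta$ and a vector $v$. Draw $\mathbf a$ from Lemma 9 and put $e=\theta(\mathbf a)-\theta$. Except with probability $\exp(-2)$, we have $\lambda\langle v,e\rangle\le2\lambda s\|v\|$. Except with probability $2\exp(-u^2/2)$, the average of the $\Lambda_i(\cdot,v)$ changes by at most $2TKsu=T\varepsilon$ between $\theta$ and $\theta+e$.

Some self-consistent array therefore has both properties, and for it

$$F(\theta,v)\le F(\theta(\mathbf a),v)+\frac{16B\|v\|}N+T\varepsilon .$$

Combine this with (5) and $16B\|v\|/N\le\lambda\|v\|^2/4+256\rho$. ∎

### A.4 Analysis of the Excess Loss

*Proof of Theorem 2.* The first bound is trivial if $\rho>1$, so assume $\rho\le1$. Apply Theorem 10 with every $\nu_i=\nu$, and let $m^+(\theta)$ be the mean of $f$ under $\pi^+_\theta$. Hoeffding's lemma gives $\Lambda_i\le\langle v,m^+\rangle+B^2\|v\|^2/2$. Since $\lambda\le B^2$,

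$$\langle v,b-\lambda\theta-m^+(\theta)\rangle\le B^2\|v\|^2+C\rho\quad\text{for all }v.$$

Optimizing over $v$ gives $\|b-\lambda\theta-m^+(\theta)\|\le CB\sqrt\rho$. At each step, $\pi^+$ and $\hat\pi$ are within $\kappa\varepsilon$ in total variation. Thus $\|m^+-\hat m\|\le2BT\kappa\varepsilon\le CB\rho$, which proves the first bound. The second follows from $\mathcal E(\theta)\le\|\nabla L(\theta)\|^2/(2\lambda)$. ∎

For the rest of this section, transitions are deterministic. The exact policy then has trajectory law

$$P_\theta(z|x)=\exp\big(\langle\theta,f(z)\rangle-V_{1,\theta}(x)\big).$$

Let $m_x$ be the mean of $f$ under $P_{\hat\theta}(\cdot|x)$, and define

$$D(\Delta,x)=V_{1,\hat\theta+\Delta}(x)-V_{1,\hat\theta}(x)-\langle\Delta,m_x\rangle=\ln\mathbb E_{P_{\hat\theta}(\cdot|x)}\exp\langle\Delta,f-m_x\rangle .$$

This function is convex and $2B$-regular in $\Delta$, and $0\le D\le2B\|\Delta\|$. Write $\nu D$ and $\nu_ND$ for its averages over $\nu$ and over the sampled initial states. With $\Delta=\theta-\hat\theta$, optimality of $\hat\theta$ gives

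$$b-\lambda\theta=m(\hat\theta)-\lambda\Delta,\qquad \mathcal E(\theta)=\nu D(\Delta)+\frac\lambda2\|\Delta\|^2. \tag{6}$$

*Proof of Proposition 1.* Exact solutions correspond bijectively to arrays $\mathbf z$ that the sampler outputs at $\theta(\mathbf z)$. By (6), the probability of this event for a given array is

$$\prod_iP_{\theta(\mathbf z)}(z_i)=\exp\big(-N[\lambda\|\Delta\|^2+D(\Delta)]\big)\prod_iP_{\hat\theta}(z_i),\qquad\Delta=\theta(\mathbf z)-\hat\theta .$$

Dividing by the exponential factor and summing over $\mathbf z$ proves the identity.

The expected number of solutions is the mean of that factor under $P_{\hat\theta}^{\otimes N}$. Under this law, $\sqrt N\Delta$ converges in distribution to $y\sim\mathcal N(0,\Sigma/\lambda^2)$. The factor is at most one, so its mean converges to $\mathbb E\exp(-y^\top(\lambda I+\Sigma/2)y)=1/\det(I+\Sigma/\lambda)$. ∎

The next lemma accounts for the sampling of initial states.

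**Lemma 11.** *If $\rho\le1$, then with probability at least $1-\delta$, all $\Delta$ with $\|\Delta\|\le2B/\lambda$ satisfy*

$$\nu D(\Delta)\le C\big(\nu_ND(\Delta)+\lambda\|\Delta\|^2+\rho\big).$$

*Proof.* Fix $\sigma>0$ and a nondecreasing function $\chi:[0,\infty)\to[0,1]$. Since $e^{-\chi}\le1-\chi/2$, the variable $\exp(N[\frac12\nu\chi(D)-\nu_N\chi(D)])$ has mean at most one at each fixed argument of $D$. Average it over the argument $\sigma\gamma$, then apply Markov's inequality and (2). By convexity and symmetry, $D(\Delta+\sigma\gamma,x)\ge D(\Delta,x)$ with probability at least $1/2$. Hence, with probability at least $1-\delta'$, for all $\Delta$,

$$\frac14\nu\chi(D(\Delta))\le\mathbb E_\gamma\,\nu_N\chi(D(\Delta+\sigma\gamma))+\frac{\|\Delta\|^2}{2\sigma^2N}+\frac{\ln(1/\delta')}N. \tag{7}$$

We use (7) once for small values of $D$, and once for each $r\in\{1,2,4,\dots\}$ with $r\le4B^2/\lambda$. By (3), $B^2/\lambda\le N$, so there are at most $C\ell$ applications. Sharing $\delta$ equally among them gives $\ln(1/\delta')\le C\ell$.

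First take $\chi(D)=\min\{D,1\}$ and $\sigma^2=1/(\lambda N)$. Lemma 5(5) gives

$$\frac14\nu\min\{D(\Delta),1\}\le\nu_ND(\Delta)+\frac\lambda2\|\Delta\|^2+C\rho. \tag{8}$$

Next take $\chi(D)=\mathbf 1\{D\ge r\}$, $\alpha_r=1+4\ell/r$ and $\sigma^2=r/(8\alpha_rB^2)$. Regularity and Markov's inequality give

$$\mathbb P_\gamma\{D(\Delta+\sigma\gamma,x)-D(\Delta,x)\ge r/2\}\le e^{-\alpha_rr/4}\le e^{-r/4}/N.$$

Multiplying (7) by $r$, we obtain

$$\frac r4\nu\{D(\Delta)\ge r\}\le r\nu_N\{D(\Delta)\ge r/2\}+\frac{re^{-r/4}+4\alpha_rB^2\|\Delta\|^2+Cr\ell}N .$$

Sum these inequalities over $r\le2B\|\Delta\|$ and add (8). We have

$$D\le\min\{D,1\}+\sum_rr\mathbf 1\{D\ge r\},\qquad\sum_rr\mathbf 1\{D\ge r/2\}\le4D,$$

as well as $\sum_r\alpha_r\le C\ell$ and $\sum_rr\le4B\|\Delta\|$. The remaining terms total at most $C(1+B^2\ell\|\Delta\|^2+B\ell\|\Delta\|)/N$. By (3) and $\rho\le1$, this is at most $C(\lambda\|\Delta\|^2+\rho)$. ∎

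*Proof of Theorem 3.* Apply Theorem 10 conditionally on the initial states, so that $\nu_i$ is the point mass at $X_1^i$. For Gumbel-max sampling, $\pi^+=\hat\pi$. Fix a zero $\theta$ and let $\Delta=\theta-\hat\theta$. By (1) and (6), $\|\Delta\|\le2B/\lambda$.

Fix an initial state $x$. Let $J$ be the likelihood ratio of the trajectory law of $\hat\pi_\theta$ to $P_\theta(\cdot|x)$. By telescoping, $\ln J$ is a constant plus the sum of the regression residuals along the trajectory. Its extreme values therefore satisfy $J_+/J_-\le e^{2\varepsilon_\infty}$, where $J_-=\min J$ and $J_+=\max J$. Since $\mathbb E_{P_\theta}J=1$,

$$\mathbb E_{P_\theta}J^2\le J_++J_--J_+J_-\le\frac{(J_++J_-)^2}{4J_+J_-}\le\cosh^2\varepsilon_\infty\le e^{\varepsilon_\infty^2}.$$

The Cauchy–Schwarz inequality now gives

$$\ln\mathbb E_{P_\theta}\big[Je^{-\langle\Delta,f\rangle/2}\big]\le\frac12\big[\varepsilon_\infty^2+V_{1,\hat\theta}(x)-V_{1,\theta}(x)\big]=\frac12\big[\varepsilon_\infty^2-\langle\Delta,m_x\rangle-D(\Delta,x)\big].$$

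At $x=X_1^i$, the left side is $\Lambda_i(\theta,-\Delta/2)$. Theorem 10 with $v=-\Delta/2$, together with (6), yields

$$\nu_ND(\Delta)+\frac{3\lambda}4\|\Delta\|^2\le\varepsilon_\infty^2+C\rho+\Big\langle\Delta,\ m(\hat\theta)-\frac1N\sum_im_{X_1^i}\Big\rangle .$$

The vector paired with $\Delta$ does not depend on $\theta$. It is the error of an average of independent vectors of norm at most $B$. By McDiarmid's inequality, its squared norm is at most $CB^2\ell/N\le C\lambda\rho$ with probability at least $1-\delta$. Consequently,

$$\nu_ND(\Delta)+\frac\lambda2\|\Delta\|^2\le\varepsilon_\infty^2+C\rho .$$

Lemma 11, identity (6) and a union bound over the three events complete the proof. ∎

### A.5 Analysis of the Examples

*Proof of Theorem 4.* The initial states are distinct with probability at least $0.99$, and we condition on such states. Put $c=1/(\lambda N)\le1$ and $\psi(x)=1/(1+e^{-x})$. If rollout $i$ starts at $j$, then (1) says that $\theta_j$ is $-c$ times the $q_i$-mean of coordinate $j$ of $f$. The coordinates of unsampled states vanish.

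With two actions, either sampler is described by a standard logistic variable $\xi$. Action $+1$ may be returned exactly when $Q_{+1}-Q_{-1}+\xi\ge0$, and action $-1$ exactly when this quantity is at most zero. Each concentration claim below fails with probability at most $0.05$ once $c_0$ is small enough.

*(a)* Here $\hat\theta=0$ and $|\theta_j|\le c\le1$. If $|\xi|>2$, only one action is admissible, so $|\theta_j|=c$. This event has probability $2\psi(-2)>0.23$. By Hoeffding's inequality, it occurs in at least $N/5$ rollouts. Therefore $\mathcal E\ge\frac\lambda2\|\theta\|^2\ge1/(10\lambda N)$.

*(b)* The coin has mean zero, so $Q_{1,\theta}(j,a)=a\theta_j+\ln2$ and $\hat\theta=0$. Let $q$ be the weight that a rollout gives to first action $+1$, and let $w$ be its stored coin. Then

$$\theta_j=-c(2q-1+2qw).$$

If $w=-1$, then $\theta_j=c$, so $q=\mathbf 1\{\xi>-2c\}$ almost surely. If $w=1$, then $q>0$ requires $\xi\ge2c(4q-1)$, and $q<1$ requires $\xi\le2c(4q-1)$. Thus $q$ is the projection of $\frac14+\frac{\xi}{8c}$ onto $[0,1]$, and its mean is at most $1/2$ by symmetry of $\xi$.

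These weights determine the zero uniquely, and they are independent across rollouts. Moreover,

$$\mathbb E[qw]\le\tfrac12\big(\tfrac12-\psi(2c)\big)=-\tfrac14\tanh c\le-0.19c .$$

Since $Nc^2\ge1/c_0$, Hoeffding's inequality gives $\frac1N\sum_iq_iw_i\le-c/10$. This average is coordinate $0$ of the simulated features, whose true expectation is zero under every policy. The claim about the Monte Carlo error follows. Also $\theta_0\ge c/(10\lambda)$, so $\mathcal E\ge\frac\lambda2\theta_0^2\ge c^2/(200\lambda)$.

*(c)* Let $\bar a$ be the mean action of a rollout, so that $\theta_j=-c\bar a$. The interval of action $0$ has positive length, so $-1$ and $+1$ cannot both be admissible. Action $0$ therefore has weight $1-|\bar a|$.

If $\bar a>1/2$, then $+1$ is admissible and has probability at most $\psi(2\theta_j)\le\psi(-c)$. This forces $U\ge\psi(c)$. Similarly, $\bar a<-1/2$ forces $U\le\psi(-c)$. Whenever $\psi(-c)<U<\psi(c)$, action $0$ thus has weight at least $1/2$ at every zero.

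This event has probability $\tanh(c/2)\ge0.46c$. Since $Nc=1/\lambda$, Chebyshev's inequality shows that it occurs in at least $0.4cN$ rollouts. Hence $\theta_0\le-c/(5\lambda)$, and

$$L(\theta)=\frac1S\sum_{j=1}^S\ln(2\cosh\theta_j+e^{\theta_0})+\frac\lambda2\|\theta\|^2\ge\ln2+\frac{c^2}{50\lambda}.$$

On the other hand, the restriction on $N$ gives

$$L\big((\ln\lambda)e_0\big)\le\ln2+\frac\lambda2\ln^2(e/\lambda)\le\ln2+\frac{c_0^2c^2}{2\lambda}.$$

For $c_0\le1/10$, subtracting proves the claim.

*(d)* Let $h=\min\{1,(\lambda^2N)^{-1/3}\}$. Set $\theta_j=h$ at the initial states of the rollouts with $-2h<\xi<0$, and set all other coordinates to zero. The number $k$ of these rollouts is binomial, with mean $\frac N2\tanh h\in[0.38Nh,\,0.5Nh]$. Since $Nh\ge1/\lambda$, Chebyshev's inequality gives $Nh/4\le k\le Nh$. In particular, $\|\theta\|^2\le Nh^3\le\lambda^{-2}$.

Moving from $0$ to $\theta$ raises coordinate $0$ of $\bar f_N$ by $2k/N$, and that of $m$ by at most $k/S$. At one of these two parameters, the error is therefore at least $\frac12(2k/N-k/S)\ge h/5$. ∎

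## References

[1] D.-A. Huang, A.-m. Farahmand, K. M. Kitani, and J. A. Bagnell. Approximate MaxEnt inverse optimal control and its application for mental simulation of human interactions (extended version with proofs). In *AAAI*, 2015.

[2] B. D. Ziebart, J. A. Bagnell, and A. K. Dey. The principle of maximum causal entropy for estimating interacting processes. *IEEE Trans. Information Theory*, 59(4), 2013.

[3] D. McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica*, 57(5), 1989.

[4] A. Pakes and D. Pollard. Simulation and the asymptotics of optimization estimators. *Econometrica*, 57(5), 1989.

[5] A. Y. Ng and M. I. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. In *UAI*, 2000.

[6] M. Bruins, J. A. Duffy, M. P. Keane, and A. A. Smith Jr. Generalized indirect inference for discrete choice models. arXiv:1507.06115, 2015.

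[7] S. Guerrier, M. Karemera, S. Orso, and M.-P. Victoria-Feser. On the properties of simulation-based estimators in high dimensions. arXiv:1810.04443, 2018.

[8] A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

[9] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. In *COLT*, 2009.

[10] S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for non-convex losses. *Annals of Statistics*, 46, 2018.

[11] D. J. Foster, A. Sekhari, and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. In *NeurIPS*, 2018.

[12] I. M. Skovgaard. On the density of minimum contrast estimators. *Annals of Statistics*, 18(2), 1990.

[13] K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

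[14] P. Wang, M. Díaz, and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.

[15] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

[16] S. M. Kakade and A. Y. Ng. Online bounds for Bayesian algorithms. In *NIPS*, 2004.

[17] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

[18] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 12(4), 1998.

[19] N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. In *STOC*, 2018. arXiv:1708.01079.

[20] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2), 1986.

[21] W. K. Newey and R. J. Smith. Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, 72(1), 2004.
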